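# The Gain of Coding Across Files in Geometric Small Cell Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative caching strategies for small cell base stations (sBSs) usually store whole files or encode each file separately. We ask how much more traffic can be served by an arbitrary, possibly nonlinear, code that mixes files. Each user reads the sBSs in a ball, at most $d$ of them. Radii and file popularities may differ between users, and data counts as served when it is decoded exactly from these caches. We determine the worst-case gain over the best per-file code up to constant factors. It is $\Theta(\log\log d)$ on a line, and $\Theta(\log d/\log\log d)$ for evenly spread sBSs in the plane or in any fixed higher dimension. The gain is fragile: for every deployment in a fixed dimension, enlarging the radii by a fixed factor $1+\epsilon$ lets a per-file code match any code with only a constant factor more memory. For arbitrary planar deployments without extra range, a factor $O(\log d)$ in total memory suffices. For equal-size files and observed requests, the first two results also give the best order of reward that an uncoded learning policy can guarantee against the best code in hindsight.**

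## I. Introduction

When small cells overlap, a user can combine the contents of several caches, and those contents should be chosen jointly. The FemtoCaching model [2] considers two kinds of placement. In *uncoded* placement, the sBSs store whole files. In *per-file coded* placement, they store rateless or MDS-coded packets of individual files, and the optimum is given by a linear program (LP). Coding within a file was studied for planar deployments in [3].

Sengupta, Amuru, Tandon, Buehrer and Clancy [1] consider popularities that are unknown and vary across the network. They ask which collaborative strategy serves the most requests from the caches, and how it should be learned. Their simulations show uncoded placement performing about as well as the coded LP on the topologies they regard as practical. Later online policies have regret guarantees against the best per-file placement [4] and, up to a factor $1-1/e$, against the best uncoded one [5].

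All these benchmarks exclude codes that mix different files, and such codes can help. Acharya, Kumar and Cadambe [6] exhibit latency gains in geo-distributed storage and give a coloring criterion for uncoded storage to meet the natural latency bounds. On unrestricted topologies the gain can be polynomial in the number of sBSs, even when each user reads only two. This follows from the Maddah-Ali–Niesen scheme [7], used as in [8] (see Example 1). Wireless connectivity, however, is governed by distance. This leads to the following question. *When users read the sBSs within their range, how far is uncoded or per-file coded caching from the best of all caching strategies?* We know of no earlier answer, even on a line. Our contributions are as follows.

1. *Order of the Coding Gain* - With user-dependent ranges and popularities, we show that the worst-case gain is $\Theta(\log\log d)$ on a line. For evenly spread sBSs in a fixed dimension $D\ge2$, it is $\Theta(\log d/\log\log d)$. The upper bounds cover nonlinear codes and partly decoded files. The matching constructions use only XORs.
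2. *Arbitrary Deployments* - If ranges are enlarged by a factor $1+\epsilon$, a per-file placement matches any code with $O(\epsilon^{-D}\log(2/\epsilon))$ times the memory at each sBS. In the plane, no enlargement is needed if the total memory grows by a factor $O(\log d)$ and may be redistributed.
3. *Learning* - Combined with known online methods, our bounds give an uncoded policy for equal-size files that competes with the best code in hindsight. In the two settings of the first item, its approximation ratio has the optimal order among per-file policies.

Section II describes the model and Section III states the results. Section IV proves the upper bounds and Section V constructs the codes. Section VI treats learning and Section VII concludes. The main inequality for the line is proved in Appendix A.

**TABLE I: Main Notation**

| Symbol | Meaning |
|---|---|
| $N,\ K,\ F$ | Numbers of sBSs, users and files |
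| $M,\ S_f$ | Cache size and size of file $f$ |
| $B_u,\ \rho_u,\ \mathcal N(u)$ | Ball, radius and neighborhood of user $u$ |
| $Z_A,\ \nu(A)$ | Contents and number of the sBSs in a region $A$ |
| $r_{u,f}$ | Amount of file $f$ decoded by user $u$ |
| $x_{f,n}$ | Amount of file $f$ placed at sBS $n$ |

## II. Network Model

### A. Network Connectivity

There are $N$ sBSs at distinct points $y_1,\dots,y_N\in\mathbb R^D$, and $K$ users. User $u$ has a closed ball $B_u$ of radius $\rho_u>0$ and reads the sBSs in $\mathcal N(u)=\{n:y_n\in B_u\}$. We assume $|\mathcal N(u)|\le d$, where $d\ge16$ is any upper bound. For a ball $B$, the concentric ball with $\lambda$ times its radius is denoted by $\lambda B$.

A network is *$\beta$-regular* if the sBSs are at mutual distance at least $1$ and every point of every $B_u$ is within distance $\beta$ of an sBS. This is our meaning of "evenly spread". Logarithms are to base $2$. Implicit constants depend only on $D$ and, where it appears, on $\beta$.

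### B. Model for Placement and Reward

The files $W_1,\dots,W_F$ are independent uniform strings, with $H(W_f)=S_f$ units. A *code* stores at sBS $n$ any function $Z_n$ of the library with $H(Z_n)\le M$. For each file $f$, user $u$ computes from $Z_{B_u}$ some function $V_{u,f}$ of $W_f$. This may be the whole file, a segment, or a collection of coded packets. The amount served is

$$r_{u,f}=H(V_{u,f})\le I(W_f;Z_{B_u}). \tag{1}$$

For linear codes, $V_{u,f}$ can be chosen to give equality.

Let $\theta_{u,f}\ge0$ be the demand of user $u$ for file $f$. The reward of a code is $\sum_{u,f}\theta_{u,f}r_{u,f}$, and $R^*$ is its supremum over all codes. A *per-file placement* stores $x_{f,n}\ge0$ units of MDS-coded packets of file $f$ at sBS $n$. Its optimal reward is

$$R_{\rm LP}=\max_x\ \sum_{u,f}\theta_{u,f}\min\Big\{S_f,\sum_{n\in\mathcal N(u)}x_{f,n}\Big\}\quad\text{s.t.}\quad\sum_fx_{f,n}\le M\ \ \forall n. \tag{2}$$

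The *coding gain* $\Gamma$ of a network is the supremum of $R^*/R_{\rm LP}$ over libraries, cache sizes and demands. For unit-size files and integer $M$, the best uncoded reward lies between $(1-1/e)R_{\rm LP}$ and $R_{\rm LP}$ (see [2] and Section VI). In that case the gain over uncoded caching has the same order as the gain over the LP.

We say that $x$ *matches a code with overhead* $\kappa\ge1$ if

$$\sum_fx_{f,n}\le\kappa M\quad\forall n,\qquad\sum_{n\in\mathcal N(u)}x_{f,n}\ge r_{u,f}\quad\forall u,f. \tag{3}$$

If every code can be matched in this way, then $\Gamma\le\kappa$, because $x/\kappa$ is feasible in (2).

## III. Coding Gain in Geometric Networks

**Theorem 1** (*Order of the Coding Gain*)**.**

*(a) In every network on a line, every code can be matched with overhead $O(\log\log d)$. There are networks on a line with $\Gamma=\Omega(\log\log d)$.*

*(b) Fix $D\ge2$ and $\beta\ge\sqrt D$. In every $\beta$-regular network in $\mathbb R^D$, every code can be matched with overhead $O(\log d/\log\log d)$. There are such networks, with sBSs on the integer lattice, for which $\Gamma=\Omega(\log d/\log\log d)$.*

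The next two results need no regularity. Their proofs also apply when $r_{u,f}$ is replaced by the mutual information in (1).

**Theorem 2** (*Range Margin*)**.** *Let $0<\epsilon\le1$. In every network in $\mathbb R^D$, every code can be matched with overhead $O(\epsilon^{-D}\log(2/\epsilon))$ by a per-file placement in which user $u$ reads the sBSs in $(1+\epsilon)B_u$. For $D\ge2$, overhead $\Omega(\epsilon^{-1/6})$ can be necessary.*

**Theorem 3** (*Arbitrary Planar Deployments*)**.** *For every network in $\mathbb R^2$ and every code, there is a per-file placement that satisfies the second condition in (3) and has $\sum_{f,n}x_{f,n}=O(NM\log d)$.*

Theorem 3 bounds the total memory, whereas Theorems 1 and 2 bound the memory of each sBS.

## IV. Upper Bounds on the Coding Gain

### A. An Entropy Inequality for Nested Regions

A finite family $\mathcal L$ of nonempty regions is *laminar* if any two members are nested or disjoint. The *children* of a member are the maximal members properly contained in it. The following lemma uses successive conditioning, in the spirit of converses for multilevel diversity coding [9].

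**Lemma 1.** *Let $\mathcal L$ be laminar. For $A\in\mathcal L$, let $Y_{A,f}$ be any function of $W_f$, and let $Y_{<A,f}=(Y_{A',f}:A'\in\mathcal L,\ A'\subsetneq A)$. Every code satisfies*

$$\sum_{A\in\mathcal L}\sum_fI(Y_{A,f};Z_A\mid Y_{<A,f})\le M\,\nu\Big(\bigcup\mathcal L\Big). \tag{4}$$

*Proof.* Let $Y_A$ and $Y_{<A}$ collect these variables over all files. Independence of the files gives $H(Y_A\mid Y_{<A})=\sum_fH(Y_{A,f}\mid Y_{<A,f})$. Subadditivity of entropy conditioned on $Z_A$ then shows that the inner sum in (4) is at most $I(Y_A;Z_A\mid Y_{<A})$.

Put $\psi(A)=H(Z_A\mid Y_A,Y_{<A})$. With $C$ ranging over the children of $A$,

$$\psi(A)+I(Y_A;Z_A\mid Y_{<A})=H(Z_A\mid Y_{<A})\le\sum_C\psi(C)+M\,\nu\Big(A\setminus\bigcup_CC\Big).$$

Sum over $A$. The $\psi$ terms cancel, except for those of the maximal members, which are nonnegative. ■

When $Y_{A,f}$ can be computed from $Z_A$, its term in (4) is $H(Y_{A,f}\mid Y_{<A,f})$.

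We also use the following *filling rule*. Suppose that each member of a laminar family requests some amount of data, to be stored at sBSs inside it. Suppose that, for every member $A$, the requests of members contained in $A$ total at most $\kappa M\nu(A)$. Then all requests can be met with caches of size $\kappa M$. To see this, serve each member after its proper subsets. At that time only those subsets have used its sBSs.

### B. Coloring Based Grouping of Users

User balls are not laminar, but slightly enlarged versions of them split into a few laminar families. The construction adapts the scale separation used for tree covers [10], [11].

**Lemma 2.** *Let $0<\epsilon\le1$. A finite family of balls in $\mathbb R^D$ can be colored with $\chi(\epsilon)=O(\epsilon^{-D}\log(2/\epsilon))$ colors, and each ball $B$ can be assigned a region $A(B)$, such that $B\subseteq A(B)\subseteq(1+\epsilon)B$ and the regions of each color are laminar.*

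*Proof.* Set $\eta=\epsilon/(8\sqrt D)$, $p=\lceil10/\eta\rceil$ and $h=\lceil\log(32/\epsilon)\rceil$. A ball $B$ of radius $\rho$ has *level* $j$ if $2^{j-1}<\rho\le2^j$. Choose $c\in\eta2^j\mathbb Z^D$ within distance $\epsilon\rho/8$ of its center. The ball $B^\circ$ with center $c$ and radius $(1+\epsilon/8)\rho$ satisfies $B\subseteq B^\circ\subseteq(1+\epsilon/4)B$. Color $B$ by $j\bmod h$ and by the coordinates of $c/(\eta2^j)$ modulo $p$. This uses at most $hp^D$ colors.

Fix a color and proceed by increasing level. By induction, the maximal regions from lower levels are disjoint. Let $A(B)$ be the union of $B^\circ$ with those maximal regions that meet it. Each of them has diameter at most $4\cdot2^{j-h}\le\epsilon\rho/4$. Hence $A(B)\subseteq(1+\epsilon)B$, and $A(B)$ lies within distance $2^{j+1}$ of $c$.

Every lower-level region is contained in $A(B)$ or disjoint from it. Regions of level $j$ with the same $c$ are nested. Those with different $c$ are disjoint, since their centers are at least $10\cdot2^j$ apart. ■

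### C. Caching with a Range Margin

*Proof of the upper bound in Theorem 2.* Apply Lemma 2 to the user balls and fix a color. On its regions define, from the bottom up,

$$q_f(A)=\max\Big\{I(W_f;Z_A),\ \sum_{C\text{ child of }A}q_f(C)\Big\}.$$

Fix $A$. For each $f$, unrolling the recursion expresses $q_f(A)$ as a sum of $I(W_f;Z_{A'})$ over disjoint members $A'\subseteq A$. Take $Y_{A',f}=W_f$ on these members and a constant on all others. Lemma 1, applied to the members inside $A$, gives $\sum_fq_f(A)\le M\nu(A)$.

Let each $A$ request $q_f(A)-\sum_Cq_f(C)$ units of file $f$. By the filling rule, these requests fit in caches of size $M$. Each $A$ then contains at least $q_f(A)\ge I(W_f;Z_A)$ units of $f$. Add the placements for all colors and use $B_u\subseteq A(B_u)\subseteq(1+\epsilon)B_u$. ■

**Remark 1** (*Ranges Attached to the sBSs*)**.** The same conclusion holds if each sBS $n$ instead covers a ball $C_n$ of its own radius $\rho_n$, which is enlarged by $1+\epsilon$. Number the sBSs by decreasing radius, and let $s_n$ be the largest power of two not exceeding $\epsilon\rho_n/\sqrt D$. For a point $z$, let $T(z)$ be the set of $n$ such that the dyadic cube of side $s_n$ containing $z$ meets $C_n$. Then $z\in C_n$ implies $n\in T(z)$, which implies $z\in(1+\epsilon)C_n$.

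The set $T_n(z)=\{n'\in T(z):n'<n\}$ depends only on that cube. For each of the $O(\epsilon^{-D})$ cubes of side $s_n$ meeting $C_n$, store at sBS $n$ an amount

$$I\big(W_f;Z_n\mid(Z_{n'})_{n'\in T_n(z)},W_1,\dots,W_{f-1}\big)$$

of each file $f$. By the chain rule, each cube uses at most $M$ units, and a user at $z$ collects at least $I(W_f;(Z_n)_{n\in T(z)})$ units of $f$. ■

### D. Users with Disjoint Ranges

Without a margin, the essential question is how often a code can serve one file in disjoint balls.

**Lemma 3.** *For each file $f$, let $P_f$ be a set of users with pairwise disjoint balls. Suppose that all their radii are within a factor $\Phi\ge16$ of one another, and that the union of all their balls contains $\nu$ sBSs. Then*

$$\sum_f\sum_{u\in P_f}r_{u,f}\le\kappa_D(\Phi)\,M\nu,$$

*where $\kappa_1(\Phi)=O(\log\log\Phi)$, and $\kappa_D(\Phi)=O(\log\Phi/\log\log\Phi)$ for $D\ge2$.*

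The case $D=1$ is proved in Appendix A.

*Proof for $D\ge2$.* Discard the sBSs outside the union. For distinct $u,v\in P_f$, disjointness gives

$$B_v\subseteq(1+\epsilon)B_u\ \Longrightarrow\ \rho_v\le\epsilon\rho_u/2. \tag{5}$$

Apply Lemma 2 with parameter $\epsilon\le1$ to the balls of $\bigcup_fP_f$. By (5), distinct users of $P_f$ receive distinct regions. Within $P_f$, write $v\prec_\epsilon u$ if the two balls have the same color and $A(B_v)\subsetneq A(B_u)$. Define

$$\delta^\epsilon_{u,f}=H(V_{u,f}\mid V_{v,f}:v\prec_\epsilon u).$$

Apply Lemma 1 to each color, with $Y_{A(B_u),f}=V_{u,f}$ for $u\in P_f$ of that color and constants elsewhere. This gives

$$\sum_f\sum_{u\in P_f}\delta^\epsilon_{u,f}\le\chi(\epsilon)M\nu. \tag{6}$$

We use (6) with both a small $\epsilon$ and $\epsilon=1$. Fix $u\in P_f$. Let $X$ consist of the users $v\prec_\epsilon u$ together with all their predecessors under $\prec_1$. This set is closed under taking $\prec_1$-predecessors, and predecessors have smaller radii. The chain rule in order of increasing radius therefore gives

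$$r_{u,f}\le\delta^\epsilon_{u,f}+H(V_{w,f}:w\in X)\le\delta^\epsilon_{u,f}+\sum_{w\in X}\delta^1_{w,f}. \tag{7}$$

For each $w\in X$ there is $v\prec_\epsilon u$ with $B_w\subseteq2B_v$. By (5), $B_w\subseteq(1+2\epsilon)B_u$.

We bound how often a given $w$ occurs in (7) as $u$ varies. Let $z$ be the center of $B_w$, and first consider radii $\rho_u\in[t,t/\epsilon]$. If $z\in(1+2\epsilon)B_u$, then $B_u$ is within distance $2t$ of $z$. It thus contains a ball of radius $t$ lying entirely within distance $4t$ of $z$. These balls are disjoint, so there are at most $4^D$ such users $u$.

At most $1+\log\Phi/\log(1/\epsilon)$ ranges $[t,t/\epsilon]$ cover all the radii. Summing (7) gives

$$\sum_f\sum_{u\in P_f}r_{u,f}\le\Big[\chi(\epsilon)+4^D\chi(1)\Big(1+\frac{\log\Phi}{\log(1/\epsilon)}\Big)\Big]M\nu.$$

Take $\epsilon=(\log\Phi)^{-1/(D+1)}$. ■

### E. Placement in Regular Networks

We convert Lemma 3 into a placement by the local-ratio technique [12].

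*Proof of the upper bounds in Theorem 1.* On a line, move the sBSs to $1,\dots,N$ in their given order. Replace the ball of a user with neighborhood $\{a,\dots,b\}$ by $[a-\frac13,b+\frac13]$, and drop users with empty neighborhoods. The connectivity is unchanged and the network is $1$-regular. It therefore suffices to treat $\beta$-regular networks with $D\ge1$.

*1) Small radii:* Put $\rho_0=8\beta\sqrt D$. At sBS $n$, store $I(W_f;Z_A)$ units of each file $f$, where $A$ is the ball of radius $2\rho_0$ about $y_n$. The total is at most $H(Z_A)=O(M)$. This serves every user with $\rho_u\le\rho_0$.

Now consider the remaining users. The ball of radius $\rho_u-\beta$ concentric with $B_u$ is covered by balls of radius $\beta$ about the sBSs in $B_u$. Hence $\rho_u\le\beta(1+d^{1/D})$, and Lemma 3 applies with $\Phi=d$.

*2) Requests:* Number these users by increasing radius, and define

$$w_{u,f}=\max\Big\{0,\ r_{u,f}-\sum_{v<u:\,B_v\cap B_u\ne\emptyset}w_{v,f}\Big\}.$$

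Then

$$r_{u,f}\le\sum_{v\le u:\,B_v\cap B_u\ne\emptyset}w_{v,f},\quad\text{with equality if }w_{u,f}>0. \tag{8}$$

Let $s_v>4\beta$ be the largest power of two not exceeding $\rho_v/\sqrt D$. The *cubes of $v$* are the half-open dyadic cubes of side $s_v$ that lie both in $3B_v$ and in some user's ball. There are $O(1)$ of them. In each, request $w_{v,f}$ units of every file $f$.

Suppose that $v\le u$ and $z\in B_v\cap B_u$. Shrinking $B_u$ toward $z$ gives a ball of radius $\rho_v$ inside $B_u\cap3B_v$. This ball contains a cube of $v$. By (8), meeting all requests gives user $u$ at least $r_{u,f}$ units of file $f$.

*3) Capacity:* Let $Q$ be a requesting cube, of side $s$. Its concentric cube of side $s/2$ is covered by balls of radius $\beta$ about sBSs in $Q$, so $\nu(Q)=\Omega(s^D)$. Let $U_Q$ be the set of users having a cube inside $Q$. Their balls lie within distance $O(s)$ of $Q$, and together they contain $O(s^D)=O(\nu(Q))$ sBSs.

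For each $f$, scan the users $u\in U_Q$ with $w_{u,f}>0$ from last to first. Put $u$ in $P_f$ if its ball is disjoint from those already chosen. The ball of every scanned $v$ meets that of some chosen $u\ge v$. Equality in (8) and Lemma 3 give

$$\sum_f\sum_{v\in U_Q}w_{v,f}\le\sum_f\sum_{u\in P_f}r_{u,f}=O\big(\kappa_D(d)M\nu(Q)\big).$$

The requests inside $Q$ total at most a constant times the left side. Dyadic cubes are laminar, so the filling rule completes the proof. ■

### F. Placement in Arbitrary Planar Networks

We use the shallow cutting lemma [13], [14]. For $N$ planes in general position in $\mathbb R^3$ and $1\le k\le N$, it provides $O(N/k)$ vertical prisms, each unbounded below and met by $O(k)$ planes, that cover all points lying above at most $k$ planes.

*Proof of Theorem 3.* Enlarge the balls slightly, without changing neighborhoods, so that no sBS lies on a boundary. Map sBS $n$ to the graph of $z\mapsto|y_n|^2-2\langle y_n,z\rangle$. Map a ball with center $z$ and radius $\rho$ to the point $(z,\rho^2-|z|^2)$. The ball contains the sBS exactly when this point lies above the plane. A small perturbation puts the planes in general position.

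For each power of two $k<2d$, we obtain $O(N/k)$ sets of $O(k)$ sBSs such that every neighborhood of size at most $k$ is contained in one of them. If $k>N$, use the set of all sBSs. For each such set $C$, store $(2/k)I(W_f;Z_C)$ units of every file $f$ at every member of $C$. This serves all users with $k/2<|\mathcal N(u)|\le k$.

Since $\sum_fI(W_f;Z_C)\le M|C|$, each value of $k$ uses total memory $O(NM)$. There are $O(\log d)$ values. ■

## V. Cross-File Caching Strategies

Our constructions have unit-size files. Each user requests one file, with demand $1$, and decodes it completely. Users requesting the same file have disjoint neighborhoods. A unit of per-file storage can then benefit only one user, so

$$R^*=K,\qquad R_{\rm LP}\le NM,\qquad\Gamma\ge\frac K{NM}. \tag{9}$$

We describe the two main codes on $\mathbb Z^D$. To obtain a finite network, keep the sBSs in a large box and the users whose balls lie in the box. Only finitely many files are then involved. The network is $\sqrt D$-regular, and the number of users per sBS tends to its value on $\mathbb Z^D$.

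### A. A Strategy for the Line

*Proof of the lower bound in Theorem 1(a).* Fix $J\ge1$. Put $m=4^J$ and $g_i=4^i$ for $1\le i\le J$. Each sBS $n\in\mathbb Z$ has $m$ *slots* $(n,t)$, where $1\le t\le m$. For each $i$, link the slots by

$$(n,t)\longrightarrow\big(n+2^{t+g_i},\ t+2g_i\big)\qquad\text{whenever }t+2g_i\le m.$$

This partitions the slots into finite *$i$-paths*, possibly of one slot each. Give every $i$-path, for every $i$, its own file.

Each slot stores the XOR of the $J$ files whose paths pass through it. Each file is also stored uncoded at the sBSs of the first and last slots of its path. At most $4g_i$ slots of an sBS are ends of $i$-paths. Thus $M=7m\ge m+4\sum_ig_i$ suffices.

For each $i$ and each slot $(n,t)$, create a user who requests the file of the $i$-path through this slot and has the range

$$B_i(n,t)=\Big[n-\tfrac13\,2^{t-g_i},\ n+\tfrac13\,2^{t+g_i}\Big].$$

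Two consecutive ranges along a path each cover one third of the distance between their sBSs. All ranges for one file are therefore disjoint.

We prove decodability by induction on $t+g_i$. It suffices to recover, inside $B_i(n,t)$, the file of the $j$-path through $(n,t)$ for every $j\ne i$, since these files can then be removed from the XOR. If the slot is an end of its $j$-path, that file is stored uncoded at $n$. Otherwise there are two cases.

- If $j>i$, use the previous slot $(n-2^{t-g_j},\,t-2g_j)$ of the $j$-path. Its induction parameter is $t-g_j<t+g_i$. Its range lies in $[n-\frac43\,2^{t-g_j},\,n]\subseteq B_i(n,t)$.
- If $j<i$, use the next slot $(n+2^{t+g_j},\,t+2g_j)$. Since $g_i\ge3g_j+4$, its parameter is $t+3g_j<t+g_i$. Its range lies in $[n,\,n+\frac43\,2^{t+3g_j}]\subseteq B_i(n,t)$.

All users therefore decode. There are $Jm$ users per sBS, each reading at most $2^{2m}$ sBSs. For $d\ge2^{2\cdot4^J}$, (9) gives gains arbitrarily close to $J/7$. ■

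### B. A Strategy for the Plane

We use distributed parity [15] to give every file many disjoint repair groups, as in codes with availability [16]. The groups are placed on parabolas so that they fit in disjoint balls.

*Proof of the lower bounds in Theorem 1(b) and Theorem 2.* Fix $J\ge1$, and put $q=J+1$ and $\Lambda=33q^6$. Let $p_i=(i,i^2,0,\dots,0)\in\mathbb Z^D$ for $0\le i<q$. For each scale $\sigma\in\{1,\Lambda,\dots,\Lambda^{J-1}\}$, partition $\mathbb Z^D$ into the groups

$$\{z+\sigma p_i:0\le i<q\},\qquad z\in\mathbb Z^D,\quad\lfloor z_1/\sigma\rfloor\equiv0\pmod q.$$

Every sBS $y$ stores a file $W_y$ of its own. Within each group, split every member's file into $q-1$ equal pieces, one assigned to each other member. Every member stores the XOR of the pieces assigned to it. The memory is $M=1+J/(q-1)=2$, and $W_y$ can be decoded from the other members of any group containing $y$.

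Consider one such group. Translate and rescale it to $\{p_i\}$, with $y=p_k$. Let $e$ be the unit vector in the direction $(-2k,1,0,\dots,0)$. For $i\ne k$,

$$\langle p_i-p_k,e\rangle=\frac{(i-k)^2}{\sqrt{1+4k^2}}\ge\frac1{2q},\qquad|p_i-p_k|^2\le q^4.$$

With $L=2q^5$, it follows that

$$|p_i-p_k-Le|^2\le L^2-\frac L{2q}\le\Big(L-\frac1{4q}\Big)^2.$$

The ball with center $p_k+Le$ and radius $L-1/(4q)$ thus contains all the other members. Create a user with this ball who requests $W_y$.

Return to the original scale. Even after enlargement by $1+\epsilon$ with $\epsilon\le1/(16q^6)$, every point of this ball is at distance between $\sigma/(8q)$ and $4q^5\sigma$ from $y$. By the choice of $\Lambda$, the $J$ balls for $W_y$ are disjoint, with or without enlargement.

There are $J$ users per sBS, each reading at most $\Lambda^{DJ}=2^{O(J\log q)}$ sBSs. By (9), the gain can be made arbitrarily close to $J/2$. Taking $J$ as large as $d$ permits proves Theorem 1(b). Taking it as large as $\epsilon$ permits proves the bound $\Omega(\epsilon^{-1/6})$ in Theorem 2. ■

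**Example 1** (*Irregular Deployments in Space*)**.** For $D\ge3$, regularity cannot be removed from Theorem 1(b). Let $m=t^2$, and place sBSs at $(i,0,0)$ and $(0,j,1)$ for $1\le i,j\le m$. The ball centered at $(i,j,(1+i^2-j^2)/2)$ with $(i,0,0)$ on its boundary contains exactly that sBS and $(0,j,1)$. Let its user request file $i+j\bmod m$.

For $m$ files and $m$ caches of size $t$, the scheme of [7] serves any demand vector with one message of size $(m-t)/(t+1)\le t$. As in the two-server construction of [8], let $(0,j,1)$ hold the $j$th cache, and let $(i,0,0)$ hold the message for the demands $(i+j\bmod m)_j$. Then (9) gives $\Gamma\ge t/2=\sqrt{N/8}$, although every user reads only two sBSs. □

## VI. Learning the Cache Placement

Let the files have unit size and let $M$ be an integer. In round $t\le T$, a policy chooses a placement and then observes a request $(u_t,f_t)$. The request sequence is arbitrary but fixed in advance. Let $R^*(T)$ be the reward of the best fixed code for this sequence. Define

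$$\mathcal X=\Big\{x\in[0,1]^{F\times N}:\sum_fx_{f,n}\le M\ \ \forall n\Big\},\qquad G_t(x)=\min\Big\{1,\sum_{n\in\mathcal N(u_t)}x_{f_t,n}\Big\}.$$

The following policy combines the gradient method of [4] with the rounding used in [5]. Only the benchmark in its guarantee is new.

**Algorithm 1** ONLINE UNCODED CACHING

1. Start with any $x\in\mathcal X$.
2. In round $t$, each sBS $n$ independently draws at most $M$ files with inclusion probabilities $x_{f,n}$, by systematic sampling [18].
3. Observe the request. Add $\sqrt{2NM/(dT)}$ times a supergradient of $G_t$ to $x$, project onto $\mathcal X$, and return to Step 2.

**Corollary 1** (*Regret Against All Codes*)**.** *The expected number of hits of Algorithm 1 is at least*

$$\Big(1-\frac1e\Big)\Big(\frac{R^*(T)}{\Gamma}-\sqrt{2dNMT}\Big).$$

*The coefficient of $R^*(T)$ is $\Omega(1/\log\log d)$ on a line and $\Omega(\log\log d/\log d)$ on the regular networks of Theorem 1(b). In each class, no policy using uncoded or per-file placements guarantees a coefficient of larger order with $o(T)$ regret.*

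*Proof.* The set $\mathcal X$ has diameter at most $\sqrt{2NM}$, and the supergradients have norm at most $\sqrt d$. The regret of projected online gradient ascent is at most the product of these two bounds times $\sqrt T$ [17]. Also, $\max_x\sum_tG_t(x)\ge R^*(T)/\Gamma$. The hit probability in round $t$ is

$$1-\prod_{n\in\mathcal N(u_t)}(1-x_{f_t,n})\ge(1-1/e)\,G_t(x).$$

Together with Theorem 1, this proves the guarantee.

For the converse, use the networks of Sections V-A and V-B, and choose the requesting user uniformly and independently in each round. The fixed code serves all $T$ requests. By (9), any per-file placement chosen before a request earns at most $NM/K$ in expectation in that round. ■

## VII. Conclusions

We determined the worst-case order of the gain from coding across files on a line and in regular networks of fixed dimension. The gain is unbounded, but it grows slowly with the number of sBSs that a user reads, and a fixed range margin reduces it to a constant. Thus the near-optimality of uncoded caching observed in [1] extends, up to these factors, to a comparison with all codes.

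Three questions remain. For irregular planar deployments without a margin, we bound only the total memory, and a factor $\log\log d$ separates that bound from our construction. Our lower bounds use user-dependent demands and do not settle the case of one common Zipf profile. Finally, we have not shown that Theorem 1 holds for nonlinear codes when the reward is mutual information in place of decoded data.

## References

[1] A. Sengupta, S. Amuru, R. Tandon, R. M. Buehrer, and T. C. Clancy, "Learning-aided collaborative caching in small cell networks," manuscript; presented in part at *ISWCS*, 2014.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[3] E. Altman, K. Avrachenkov, and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604, 2013.

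[4] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *Proc. IEEE INFOCOM*, 2019.

[5] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," arXiv:2208.06414, 2022.

[6] S. Acharya, P. V. Kumar, and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," arXiv:2405.06641, 2024.

[7] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[8] A. Gholami, K. Wan, H. Sun, M. Ji, and G. Caire, "Coded caching with private demands and caches," arXiv:2201.11539, 2022.

[9] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[10] S. Arya, G. Das, D. M. Mount, J. S. Salowe, and M. Smid, "Euclidean spanners: Short, thin, and lanky," in *Proc. ACM STOC*, 1995.

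[11] Y. Bartal, N. Fandina, and O. Neiman, "Covering metric spaces by few trees," in *Proc. ICALP*, 2019.

[12] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber, "A unified approach to approximating resource allocation and scheduling," *J. ACM*, vol. 48, no. 5, 2001.

[13] J. Matoušek, "Reporting points in halfspaces," *Comput. Geom.*, vol. 2, no. 3, 1992.

[14] T. M. Chan and K. Tsakalidis, "Optimal deterministic algorithms for 2-d and 3-d shallow cuttings," *Discrete Comput. Geom.*, vol. 56, 2016.

[15] D. A. Patterson, G. Gibson, and R. H. Katz, "A case for redundant arrays of inexpensive disks (RAID)," in *Proc. ACM SIGMOD*, 1988.

[16] A. S. Rawat, D. S. Papailiopoulos, A. G. Dimakis, and S. Vishwanath, "Locality and availability in distributed storage," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, 2016.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

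[18] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, no. 3, 1949.

## Appendix A: Proof of Lemma 3 on the Line

Discard the sBSs outside the intervals, and rescale so that all interval lengths lie in $[1,\Phi]$.

### A. Decomposition into Pairs

For a fixed file $f$, list the intervals of $P_f$ from left to right as $[a_k,b_k]$, with decoded variables $V_k$. We suppress $f$ in this notation. For $A\subseteq\mathbb R$, let $V[A]$ collect the $V_k$ with $[a_k,b_k]\subseteq A$, and put $h(A)=H(V[A])$. For any laminar family $\mathcal L$ that does not depend on $f$, Lemma 1 gives

$$\sum_f\delta(\mathcal L)\le M\nu,\qquad\delta(\mathcal L):=\sum_{A\in\mathcal L}H\big(V[A]\mid V[C]:C\text{ child of }A\big). \tag{10}$$

For $k<l$, let $\pi_{kl}=I(V_k;V_l\mid V_{k+1},\dots,V_{l-1})\ge0$. The chain rule yields

$$\sum_kH(V_k)=h(\mathbb R)+\sum_{k<l}\pi_{kl}, \tag{11}$$

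$$I(V_p,\dots,V_q;\,V_r,\dots,V_s\mid V_{q+1},\dots,V_{r-1})=\sum_{k=p}^q\sum_{l=r}^s\pi_{kl}\qquad(q<r). \tag{12}$$

Taking $\mathcal L=\{\mathbb R\}$ in (10) gives $\sum_fh(\mathbb R)\le M\nu$. It remains to bound the sum of the $\pi_{kl}$.

### B. Upper Bound for Separated Pairs

Fix a shift $\xi$. For $j\in\mathbb Z$, a *$j$-cell* is an interval $[\xi+i2^j,\xi+(i+1)2^j)$ with $i\in\mathbb Z$. For an integer $t\ge1$, call a pair $k<l$ *$(t,j)$-separated* if the following conditions hold.

1. The interval $[a_k,b_l]$ lies in one $(j+4t)$-cell.
2. The $j$-cell $c$ containing $a_k$ contains $b_k$ but not $b_l$.
3. If an interval of $P_f$ starts in $c$ and ends outside $c$, then its left endpoint is not in the $(j-4t)$-cell containing $a_k$.

**Lemma 4.** *For fixed $\xi$ and $t$, and any finite arithmetic progression $\mathcal J\subset\mathbb Z$ of step $8t$,*

$$\sum_f\ \sum_{j\in\mathcal J}\ \sum_{(t,j)\text{-separated }(k,l)}\pi_{kl}\le2M\nu.$$

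*Proof.* Work inside finitely many $(\max\mathcal J+4t)$-cells that cover the intervals of all files. Fix $f$, $j\in\mathcal J$ and a $(j+4t)$-cell $A$. Let $c_1,\dots,c_p$ be its $j$-cells from left to right. Put $T_i=V[c_i\cup\dots\cup c_p]$, with $T_{p+1}$ empty.

At most one interval contained in $A$ starts in $c_i$ and ends outside $c_i$. If it exists, let $X_i$ be its variable, let $e_i$ be the $(j-4t)$-cell containing its left endpoint, and put $E_i=V[e_i]$. Otherwise let $X_i$ and $E_i$ be empty. Then $T_i=(V[c_i],X_i,T_{i+1})$, and $E_i$ is a final segment of $V[c_i]$. With $\varphi_i=H(X_i\mid E_i,T_{i+1})$,

$$\begin{aligned}I(V[c_i];X_i,T_{i+1}\mid E_i)&=h(c_i)-H(E_i)-H(T_i)+H(E_i,X_i,T_{i+1})\\&\le h(c_i)-H(T_i)+H(T_{i+1})+\varphi_i.\end{aligned}$$

By (12), the left side is a sum of terms $\pi_{kl}$ that includes every $(t,j)$-separated pair with $a_k\in c_i$. Summing over $i$, the separated pairs in $A$ contribute at most

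$$\Big[\sum_ih(c_i)-h(A)\Big]+\sum_i\varphi_i. \tag{13}$$

We bound the two terms, summed over $j$ and $A$, using two laminar families.

Let $\mathcal L_1$ consist of the $j$-cells and $(j+4t)$-cells for $j\in\mathcal J$. With $C$ ranging over the children of $A$, rearranging the definition in (10) gives

$$\delta(\mathcal L_1)=\sum_{A\text{ maximal}}h(A)+\sum_{A\in\mathcal L_1}\Big[\sum_Ch(C)-H\big((V[C])_C\big)\Big].$$

Every bracket here is nonnegative. For a $(j+4t)$-cell, it is at least the bracket in (13). Hence the brackets in (13) sum to at most $\delta(\mathcal L_1)$.

Let $\mathcal L_2$ consist, for $j\in\mathcal J$, of the $(j-4t)$-cells and the sets $A\cap[z,\infty)$, where $A$ is a $(j+4t)$-cell and $z$ is the left end of a $(j-4t)$-cell in $A$. This family is laminar, because the largest cells for $j$ are the smallest cells for $j+8t$.

Suppose that $e_i=[z,z')$ is defined. The children of $A\cap[z,\infty)$ are $e_i$ and $A\cap[z',\infty)$. Since the intervals of $P_f$ are disjoint,

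$$V[A\cap[z,\infty)]=(E_i,X_i,T_{i+1}),\qquad V[A\cap[z',\infty)]=T_{i+1}.$$

Thus $\varphi_i$ is the term of $A\cap[z,\infty)$ in $\delta(\mathcal L_2)$. Different choices of $(j,A,i)$ give different members of $\mathcal L_2$, so the $\varphi_i$ sum to at most $\delta(\mathcal L_2)$.

Neither family depends on $f$. Two applications of (10) finish the proof. ■

### C. Separating a Pair by a Random Shift

For a pair $k<l$, put $\ell=b_l-a_k$, and let $\mu$ be the midpoint of $[a_k,b_l]$. At least one of the two intervals does not contain $\mu$. We treat the pairs with $b_k<\mu$. The others are handled by reflecting the line.

Let $a^*$ be the left endpoint of the interval of $P_f$ containing $\mu$, or $a^*=\mu$ if there is none. Then $a^*>b_k$, and no interval starting before $a^*$ contains $a^*$. For $s=a^*-a_k$ we have

$$\max\{1,\ \ell/2-\Phi\}\le s\le\ell/2,\qquad\text{and hence}\qquad2\le\ell/s\le4\Phi.$$

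The integers $j$ with $2s\le2^j\le2\ell$ are consecutive. Their number $g$ satisfies $1\le g\le\log(8\Phi)$ and $g>\log(\ell/s)-1$. Let $t$ be the power of two with $t\le g<2t$, and choose one of these integers $j$ that is a multiple of $t$. Since $\ell/s<2^{2t}$,

$$2^{j-4t}\le s,\qquad2^{j+4t}\ge8\ell. \tag{14}$$

Choose $\xi$ uniformly in $[0,2^{j^*})$, where $j^*$ is an integer exceeding $j+4t$ for all pairs of all files. The distance from $a_k$ to the right end of its $j$-cell is uniform on $(0,2^j]$. That cell therefore contains $a^*$ but not $b_l$ with probability

$$\frac{\min\{2^j,\ell\}-s}{2^j}\ge\frac14.$$

On this event condition 2 holds. An interval leaving the cell must start at or after $a^*$, so condition 3 holds by (14). Condition 1 fails with probability at most $1/8$, also by (14). The pair is thus $(t,j)$-separated with probability at least $1/8$.

There are at most $\tau=1+\log\log(8\Phi)$ values of $t$. For each, the relevant multiples of $t$ lie in eight finite progressions of step $8t$. Taking expectations in Lemma 4 bounds the contribution of all pairs with $b_k<\mu$, over all files, by $8\cdot8\tau\cdot2M\nu$. Adding the reflected case and using (11), we obtain

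$$\sum_f\sum_{u\in P_f}r_{u,f}\le(1+256\tau)M\nu=O(\log\log\Phi)\,M\nu.\qquad\blacksquare$$
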